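# Nonparametric Maximum Likelihood Estimation for Interval Censoring Model Case II at a Zero of the Density

Claude

*Autonomous unpublished manuscript*

**Abstract**

We find the limit law of the exact nonparametric maximum likelihood estimate (NPMLE) for case II interval censoring at an interior point $t$ where the event-time density vanishes like a multiple of $|x-t|^{\gamma-1}$, for every $\gamma>1$. We assume that this density has compact support and is elsewhere bounded above and below, and that the inspection density is Lipschitz and positive up to the diagonal. For $\gamma>2$ the NPMLE is $\sqrt n$-asymptotically normal and efficient. For $\gamma=2$ it is asymptotically normal at rate $\sqrt{n/\log n}$, with an explicit variance. For $1<\gamma<2$ the rate is $n^{\gamma/(\gamma+2)}$ and the limit is defined by a Poisson process of intervals. These rates are optimal, and they exceed by a power of $n$ the rate of the approximate NPMLE of Yuan, Wei, Makambi and Wang.

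**Keywords:** interval censoring case II, nonparametric maximum likelihood estimate, vanishing density, asymptotic efficiency

## 1. Introduction

In interval censoring model case II each subject is inspected twice, and one learns which of the three resulting intervals contains the event time. Yuan, Wei, Makambi and Wang (2014), hereafter YWMW, estimate the event-time distribution $F$ by isotonic regression of the pooled status indicators, and call this an approximate NPMLE. Their Theorem 1 gives a Chernoff limit at rate $n^{1/3}$ when the density satisfies $f(t)>0$ and a moment identity holds. The pooling device also appears in Wellner and Zhang (2000), and Groeneboom (2025) treats the same estimator as a least squares estimator.

The exact NPMLE has no closed form and is harder to study. Groeneboom (1996) derived its cube-root limit when the two inspections stay a fixed distance apart. When they can be arbitrarily close, Groeneboom and Wellner (1992) conjectured a Chernoff limit at rate $(n\log n)^{1/3}$. Birgé (1999) attained this rate with a histogram estimator that exploits short intervals, and Groeneboom and Ketelaars (2011) gave its limit law and a local minimax bound. Geskus and Groeneboom (1999) proved efficiency of the NPMLE for smooth functionals. The pointwise limit theorems in this literature all require $f(t)>0$.

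In this article we treat the excluded case $f(t)=0$, with $|F(x)-F(t)|$ of order $|x-t|^\gamma$. For monotone regression, Wright (1981) showed that the rate then becomes $n^{\gamma/(2\gamma+1)}$. The estimator of YWMW follows that pattern, but the exact NPMLE does not. Informally, the increment of $F$ between distances $h$ and $2h$ from $t$ can be estimated from the roughly $nh^2$ subjects inspected twice in that range, with variance of order $h^{\gamma-2}/n$. These variances are summable over dyadic $h$ exactly when $\gamma>2$. We prove that the NPMLE extracts this information without knowing $t$ or $\gamma$. To our knowledge, its behavior at such a point has not been determined before.

Our proofs use the information equation of Geskus and Groeneboom (1999), for which we prove a new gradient bound with a concentrated source. Barriers, Caccioppoli inequalities and truncation are borrowed from elliptic equations (Gilbarg & Trudinger, 2001). The strategy of identifying a limit through tightness and uniqueness of its optimality conditions follows Groeneboom, Maathuis and Wellner (2008).

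Section 2 states the model and results, and Section 3 illustrates them. The proofs are in the Appendix.

## 2. NPMLE of Interval Censoring Model Case II at a Zero of the Density

Let $X\sim F$ take values in $[0,T]$ and be independent of $(U,V)$. The pair $(U,V)$ has density $g$ on $\{0\le u<v\le T\}$, with marginal densities $g_1,g_2$. For each of $n$ independent subjects we observe $(U_i,V_i)$ and the interval $I_i$ among $(0,U_i]$, $(U_i,V_i]$, $(V_i,T]$ that contains $X_i$. For $I=(u,v]$ and any function $\varphi$, write $\varphi(I)=\varphi(v)-\varphi(u)$. The NPMLE $\hat F_n$ is any measurable maximizer of $\sum_i\log F(I_i)$ over distribution functions, with the values at $0$ and $T$ read as $0$ and $1$.

Fix $t\in(0,T)$ and $\gamma>1$. We use the following conditions.

(C1) $F$ has a density $f$, and $f(x)/|x-t|^{\gamma-1}$ is bounded above and away from zero on $[0,T]\setminus\{t\}$.

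(C2) $g$ is Lipschitz and bounded away from zero on $\{0\le u\le v\le T\}$.

(C3) $f(x)/|x-t|^{\gamma-1}\to\gamma\lambda$ as $x\to t$, so that $|F(x)-F(t)|\sim\lambda|x-t|^\gamma$.

Let $\mathcal T$ be the space of functions $\varphi(x)=\int_0^xw\,dF$ with $w$ bounded and $\varphi(T)=0$. The score in direction $\varphi$ is $\varphi(I)/F(I)$. Put

$$\sigma^2=\sup_{\varphi\in\mathcal T,\ \varphi\neq0}\frac{\varphi(t)^2}{E\{\varphi(I_1)/F(I_1)\}^2}.$$

**Theorem 1** *Assume (C1) and (C2).*

*(i) If $\gamma>2$, then $0<\sigma^2<\infty$ and*
$$\sqrt n\,(\hat F_n(t)-F(t))\xrightarrow{D}N(0,\sigma^2).$$

*(ii) If $\gamma=2$ and (C3) holds, then, with $\zeta$ the Riemann zeta function,*
$$\sqrt{\frac n{\log n}}\,(\hat F_n(t)-F(t))\xrightarrow{D}N\Big(0,\frac{2\lambda}{(\pi^3+28\zeta(3))\,g(t,t)}\Big).$$

*(iii) If $1<\gamma<2$, then $\hat F_n(t)-F(t)=O_P(n^{-\gamma/(\gamma+2)})$. If (C3) also holds, then*
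$$(ng(t,t))^{\gamma/(\gamma+2)}\lambda^{-2/(\gamma+2)}(\hat F_n(t)-F(t))\xrightarrow{D}\xi_\gamma,$$
*where $\xi_\gamma$, defined in Theorem 2, has a law depending only on $\gamma$.*

To describe $\xi_\gamma$, put $a=1/\gamma$ and $\mu_\infty(dx)=a|x|^{a-1}dx$. Let $Q_\infty=\mu_\infty\otimes\mu_\infty$ on the real intervals $I=(u,v]$, and let $\Pi_\infty$ be a Poisson process of intervals with mean measure $|I|Q_\infty(dI)$. For a dyadic interval $B=[j2^k,(j+1)2^k]$, let $\rho_B$ be the probability density with respect to $\mu_\infty$ that is proportional to $\operatorname{dist}(x,B^c)$. Write $\langle D\rangle_B=\int D\rho_B\,d\mu_\infty$.

Call a nondecreasing $H:\mathbb R\to\mathbb R$ a *limit maximizer* if the following hold, with $D(x)=H(x)-x$.

(L1) $D(x)=O(|x|^\beta)$ as $|x|\to\infty$, for some $0<\beta<1-a$.

(L2) $H(I)>0$ for all $I\in\Pi_\infty$. Whenever $\Delta$ has bounded support and $H+\Delta$ is nondecreasing,
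$$\limsup_{R\to\infty}\Big\{\sum_{I\in\Pi_\infty,\,I\subset[-R,R]}\frac{\Delta(I)}{H(I)}-\int_{I\subset[-R,R]}\Delta(I)\,dQ_\infty\Big\}\le0.$$

(L3) $\langle D\rangle_{2^kB}\to0$ as $k\to\infty$, for each dyadic interval $B$ not containing $0$.

Condition (L2) is the first-order condition for the Poisson likelihood. It is unchanged when a constant is added to $H$, and (L3) fixes that constant.

**Theorem 2** *Let $1<\gamma<2$. Almost surely a limit maximizer $H$ exists, is unique except for its values at jumps, and is continuous at $0$. The law of $\xi_\gamma=H(0)$ is symmetric and nondegenerate.*

Next we consider optimality. Let $r_n$ be $\sqrt n$, $\sqrt{n/\log n}$ or $n^{\gamma/(\gamma+2)}$ in the three cases of Theorem 1.

**Theorem 3** *(i) Assume (C1), (C2) and $\gamma>2$. Along the paths $F+\theta\varphi$, $\varphi\in\mathcal T$, the parameter $F(t)$ has an efficient influence function $\tilde\ell$ with variance $\sigma^2$. For every $\epsilon>0$,*
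$$\hat F_n(t)-F(t)=\frac1n\sum_{i=1}^n\tilde\ell(I_i)+O_P\big(n^{-\gamma/(\gamma+2)}+n^{-2/3+\epsilon}\big).$$
*Hence $\hat F_n(t)$ is regular and efficient along these paths.*

*(ii) Assume (C1)–(C3). There are distributions $F_n$, with densities between $f/2$ and $3f/2$, such that no estimator of the value at $t$ has error $o_P(1/r_n)$ under both $F$ and $F_n$.*

For comparison we record the limit of the estimator $\tilde F_n$ of YWMW, the isotonic regression of the $2n$ status indicators on the inspection times. This is a routine analogue of Wright's theorem. Let $S_\gamma$ be the slope at $0$ of the greatest convex minorant of $\mathbb B(h)+|h|^{\gamma+1}/(\gamma+1)$, where $\mathbb B$ is two-sided Brownian motion.

**Theorem 4** *Assume (C1)–(C3), allowing also $\gamma=1$. Then*
$$n^{\gamma/(2\gamma+1)}(\tilde F_n(t)-F(t))\xrightarrow{D}\lambda^{1/(2\gamma+1)}\Big(\frac{F(t)(1-F(t))}{g_1(t)+g_2(t)}\Big)^{\gamma/(2\gamma+1)}S_\gamma .$$

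The case $\gamma=1$ is the situation of Theorem 1 of YWMW. Their moment identity is not needed, and the factor $1-F(t)$ is missing from their constant.

## 3. Illustration for Applications

Suppose events occur in two waves separated by a time $t$ of zero incidence, so that $F(t)$ is the share of the first wave. If $f$ is twice continuously differentiable, vanishes only at $t$, and has $f''(t)>0$, then $\gamma=3$. Under (C2) the approximate NPMLE converges at rate $n^{3/7}$, while the exact NPMLE is efficient at rate $n^{1/2}$.

For the boundary case, let $f(x)=|x-1|$ on $[0,2]$ and let $(U,V)$ be uniform on the triangle. At $t=1$ the approximate NPMLE has rate $n^{2/5}$. The exact NPMLE has rate $\sqrt{n/\log n}$, with limiting variance $2/(\pi^3+28\zeta(3))\approx0.031$.

These results concern a single isolated zero. We do not treat flat stretches of $F$, the exact NPMLE at points with $f(t)>0$, or estimation of the limiting variance.

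## Appendix

*Change of scale.* Put $a=1/\gamma$ and $g_0=g(t,t)$. If $\gamma\le2$ and (C3) holds, let $N=(ng_0)^{\gamma/(\gamma+2)}\lambda^{-2/(\gamma+2)}$. Otherwise let $N$ be a power of two of order $n^{\gamma/(\gamma+2)}$. In both cases $n\asymp N^{1+2a}$.

Transport everything by $x\mapsto N(F(x)-F(t))$. The time axis becomes $\Omega=[b_0,b_1]$, with $-b_0\asymp b_1\asymp N$, and the observed intervals form a point process $\Pi$. The function $N(\hat F_n-F(t))$ becomes a nondecreasing $H$ with $H(b_i)=b_i$. Put $D(x)=H(x)-x$, so that $D(0)=N(\hat F_n(t)-F(t))$.

Let $\mu$ be the image of Lebesgue measure, multiplied by $(ng_0/N)^{1/2}$. Let $G$ be the transported function $g/g_0$, extended symmetrically. Then

$$\mu'(x)\asymp|x|^{a-1},\quad \mu[x-s,x+s]\le Cs(|x|+s)^{a-1},\quad G\asymp1,\quad|\partial_xG(x,y)|\le CN^{-a}\mu'(x).\tag{A.1}$$

With the first choice of $N$, both $\mu'(x)/(a|x|^{a-1})$ and $G(x,y)$ tend to $1$ as $x/N,y/N\to0$.

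Put $G_1(x)=\int_{y>x}G(x,y)\mu(dy)$ and $G_2(x)=\int_{y<x}G(x,y)\mu(dy)$. Let $Q$ give mass $G(u,v)\mu(du)\mu(dv)$ to inner intervals, $G_1(x)\mu(dx)$ to $(b_0,x]$, and $G_2(x)\mu(dx)$ to $(x,b_1]$. The mean measure of $\Pi$ is $\nu=|I|Q$. For bounded $\Delta$ vanishing at $b_0,b_1$,

$$\int\Delta(I)\,dQ=0,\qquad\text{and}\qquad\sum_{I\in\Pi}\frac{\Delta(I)}{H(I)}\le0\ \text{ if }H+\Delta\text{ is nondecreasing}.\tag{A.2}$$

The identity holds because the three intervals of a subject partition $\Omega$. The inequality is the first-order condition for a maximum. Right continuity plays no role in it, since only finitely many values of $H$ enter.

For Lipschitz $\phi$ vanishing at $b_0,b_1$, put
$$\mathcal E(\phi,\Delta)=\int\frac{\phi(I)\Delta(I)}{|I|}\,dQ,\qquad W(\phi)=\sum_{I\in\Pi}\frac{\phi(I)}{|I|}.$$
Then $W(\phi)$ has mean $0$ and variance $\mathcal E(\phi,\phi)$.

Scales $r,R,h,s$ are powers of two, and sums over them are dyadic. Let $r^*$ be the largest scale with $[-2r^*,2r^*]\subset\Omega$. Put $\Omega_r=[-2r,2r]$ for $1\le r<r^*$, and $\Omega_{r^*}=\Omega$. For $J\ge1$, let $\mathcal B_J(r)$ consist of the dyadic intervals in $\Omega_r$ that do not contain $0$ and have length in $[2^{-J}r,r]$. Define $\rho_B$ and $\langle\cdot\rangle_B$ as in Section 2, with $\mu$ in place of $\mu_\infty$.

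Finally, fix a small $\epsilon>0$ and set
$$\beta=\tfrac23(1-a)+\epsilon<\min(1-a,\tfrac34),\qquad A_n=\max(1,N^{2\beta-1+\epsilon}).$$
In Lemmas 1–4, the constants $c,C,C_J$ do not depend on $n$, and they depend on $F$ only through the bounds in (C1).

**Lemma 1** *For $B\in\mathcal B_J(r)$ there is a Lipschitz function $\phi_B$ vanishing at $b_0,b_1$ such that $\mathcal E(\phi_B,\Delta)=\langle\Delta\rangle_B$ for every bounded $\Delta$ vanishing there. Moreover,*
$$|\phi_B'(x)|\le C_J(|x|+r)^{-2a},\qquad|\phi_B(R)-\phi_B(-R)|\le C_JR^{1-2a}\quad(r\le R\le r^*).$$

*Proof.* Constants in this proof may depend on $J$. By Fubini's theorem it suffices to solve, with $\tau=0$,

$$\int j(x,y)G(x,y)\mu(dy)+\kappa(x)\phi(x)=\rho_B(x),\qquad j(x,y)=\frac{\phi(x)-\phi(y)}{|x-y|+\tau}.\tag{A.3}$$

Here $\kappa=G_1/(x-b_0)+G_2/(b_1-x)\asymp N^a/d(x)$, where $d(x)$ is the distance to $\{b_0,b_1\}$.

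First take $\tau>0$ small. Replace $\mu'$ by $\mu_\tau'=\min(\mu',\tau^{a-1})\asymp(|x|+\tau)^{a-1}$. Replace $G(x,y)$ by $G(px,py)$, where $p$ is the increasing map with $p0=0$ and $\mu[px,py]=\mu_\tau[x,y]$. Redefine $G_1,G_2$ accordingly and drop the subscript $\tau$. The bound on $\partial_xG$ in (A.1) is preserved, and $|G_i'|\le C\mu'$.

Solving (A.3) for $\phi(x)$ gives a positive contraction in the supremum norm. Its fixed point $\phi\ge0$ vanishes at $b_0,b_1$, and it is Lipschitz because $\kappa'/\kappa^2$ is bounded. Put $w=\phi'$ and $\Gamma=\operatorname{ess\,sup}(|x|+r)^{2a}|w(x)|$. We bound $\Gamma$ uniformly in small $\tau$.

Integrating (A.3) over a level set $\{\phi>\theta\}$ gives
$$\iint_{\phi(x)>\theta\ge\phi(y)}j\,G\,d\mu\,d\mu\le1 .$$
Suppose that $S\le|y_i|+r\le4S$ for $i=1,2$, and that $\phi(y_1)-\phi(y_2)=\Theta S^{1-2a}$ with $\Theta\ge\delta\Gamma$. Within distance $c\delta S$ of each $y_i$, the function $\phi$ changes by at most a quarter of this difference. Taking $\theta$ halfway between the two values gives $c\Theta\delta^2\le1$. Hence

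$$\operatorname{osc}\{\phi(y):S\le|y|+r\le4S\}\le C\Gamma_\delta S^{1-2a},\qquad\Gamma_\delta=\delta\Gamma+\delta^{-2}.\tag{A.4}$$

Let $L=|x|+r$, let $\eta$ be small, and put $\Gamma_*=\eta^a\Gamma+\eta^{-2}\Gamma_\delta$. Chaining (A.4) over dyadic scales, and using $0<a<1$, we get
$$\int_{|x-y|>\eta L}|j|\,\mu(dy)\le C\eta^{-1}\Gamma_\delta L^{-a}.$$
The integral over the remaining $y$ is at most $C\eta^a\Gamma L^{-a}$. Thus $\int|j|\mu(dy)\le C\Gamma_*L^{-a}$, and (A.3) gives $\phi(x)/d(x)\le C\Gamma_*L^{-2a}$.

Now differentiate (A.3). Using these bounds and $|\rho_B'|\le Cr^{-1-a}1_B$, we obtain almost everywhere
$$\int\frac{w(x)-\operatorname{sgn}(x-y)j}{|x-y|+\tau}G\,\mu(dy)+\frac{G_1}{x-b_0}\Big(w-\frac\phi{x-b_0}\Big)+\frac{G_2}{b_1-x}\Big(w+\frac\phi{b_1-x}\Big)=O\big(\Gamma_*L^{-2a}\mu'(x)\big).$$

Choose $x$ with $L^{2a}w(x)$ arbitrarily close to $\Gamma$; the case of $-\Gamma$ is the same. The two boundary terms are nonnegative unless $\Gamma\le C\Gamma_*$ already holds. The range $|x-y|>\eta L$ contributes at least $-C\Gamma_*L^{-2a}\mu'(x)$. On the other range the numerator is, up to an arbitrarily small error, at least
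$$\Gamma L^{-2a}\Big(\frac\tau{|x-y|+\tau}-\frac{C|x-y|}L\Big).$$
For $\tau\le\eta r$, this range therefore contributes at least $(c-C\eta^a)\Gamma L^{-2a}\mu'(x)$.

So $\Gamma\le C\Gamma_*$ in every case. Taking first $\eta$ and then $\delta$ small gives $\Gamma\le C$. Let $\tau\to0$ and use the Arzelà–Ascoli theorem and dominated convergence. The second bound of the lemma follows from (A.4). □

A *box* is a set $\{(u,v]:u\in B_1,\ v\in B_2,\ v-u\in B_3\}$, where the $B_i$ are intervals, possibly degenerate.

**Lemma 2** *For each $\delta>0$ there are constants such that, for large $n$, the following hold together with probability at least $1-\delta$.*

*(E1) For all $x\ge2$ and every box $\mathcal A$ of subintervals of $[-x,x]$,*
$$|\Pi(\mathcal A)-\nu(\mathcal A)|\le C\big(\sqrt{\nu(\mathcal A)\log x}+\log x\big).$$

*(E2) For all $J,r$ and $B,B'\in\mathcal B_J(r)$, we have $|W(\phi_B-\phi_{B'})|\le C_Jr^{1/2-a+\epsilon}$. For $r=r^*$ the same bound holds for $|W(\phi_B)|$.*

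*(E3) $\sup|D|\le e_nN$, for a deterministic sequence $e_n\to0$.*

*Proof.* For integer $x$, consider boxes whose parameters lie on a grid of mesh $x^{-4/a}$, augmented by $b_0,b_1$. There are polynomially many, and every box is bracketed by two of them whose measures differ by $O(1)$. Bernstein's inequality and a union bound give (E1).

By Lemma 1, the variance of $W(\phi_B-\phi_{B'})$ is
$$\langle\phi_B-\phi_{B'}\rangle_B-\langle\phi_B-\phi_{B'}\rangle_{B'}\le C_Jr^{1-2a}.$$
For $r=r^*$ the same bound holds for $\langle\phi_B\rangle_B$. The size of $\mathcal B_J(r)$ is bounded in $r$, so Chebyshev's inequality and a union bound give (E2).

Schick and Yu (2000) prove that $\int|\hat F_n-F|(g_1+g_2)\to0$ almost surely. Monotonicity and continuity of $F$ then give (E3). □

A function of bounded variation is a signed mixture of indicators of intervals. So (E1) extends to $\int_{\mathcal A}k_1(u)k_2(v)k_3(v-u)\,d(\Pi-\nu)$, with the extra factor $\prod\|k_i\|$. Here $\|k_i\|$ is the supremum plus the total variation of $k_i$ on $B_i$. We call such an integral a *fluctuation*. Lemmas 3 and 4 are deterministic statements on the event of Lemma 2.

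**Lemma 3** *Suppose that $|D-D_0|\le\psi$ on $\Omega$, where $D_0$ is a constant and $\psi(x)=A+|x|^\beta$ with $A\ge1$. There is $C_0$ such that, if $r\ge C_0\psi(r)$ and $B\in\mathcal B_J(r)$, then*

$$|\langle D\rangle_B-W(\phi_B)|\le C_J\Big\{\frac{\psi(r)^{1+a}}{r^a}\log\frac r{\psi(r)}+\sum_{r\le R\le r^*}R^{2\beta-1}\log R\Big\}.\tag{A.5}$$

*The last sum is at most $CA_n$.*

*Proof.* Let $\phi$ be $1$-Lipschitz and vanish outside the interior of $\Omega_r$. Put $\omega=\psi(r)$. Take $p=1$ if $\phi$ is constant on $[-r/2,r/2]$, and $p=a$ otherwise. Define
$$V(s)=s^{1+p}r^{2a-p}\quad(s\le r),\qquad V(s)=r^as^{1+a}\quad(s>r).$$
We first show that

$$|\mathcal E(\phi,D)-W(\phi)|\le CV(\omega)\log(r/\omega).\tag{A.6}$$

If $r=r^*$, then $|D_0|\le\psi(b_0)\le C\omega$, and we replace $D_0$ by $0$ at the cost of a constant. Put $\tilde\phi=\phi(H-D_0)$ and $e=\tilde\phi-\phi$. Then $\tilde\phi$ vanishes at $b_0,b_1$, $|e|\le C\omega$, and $H\pm\tilde\phi$ are nondecreasing. By (A.2),
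$$\sum\tilde\phi(I)/H(I)=0,$$
and each term has modulus at most $1$.

Only intervals with $\phi(I)\ne0$ or $\tilde\phi(I)\ne0$ matter. By (A.1), those of length at most $2s$ lie in a bounded number of boxes of total measure $O(V(s))$. This includes the intervals ending at $b_0$ or $b_1$. With $k=r/\omega$, the choice of $\beta$ gives

$$k\log r\le C\omega^2r^{2a-1}\le CV(\omega).\tag{A.7}$$

In particular, (E1) bounds the corresponding counts by $CV(s)$ for $s\ge\omega$.

Call $I$ short if $|I|\le C_1\omega$, with $C_1$ large. Short intervals contribute $O(V(\omega))$ to each of $\sum\tilde\phi(I)/H(I)$, $W(\phi)$, $\mathcal E(\phi,D)$ and $\int e(I)dQ$. For the other intervals $|D(I)|\le|I|/2$, and so
$$\frac{\tilde\phi(I)}{H(I)}=\frac{\phi(I)}{|I|}+\frac{e(I)}{|I|}-\frac{\phi(I)D(I)}{|I|^2}+O\Big(\frac{|e(I)D(I)|}{|I|^2}+\frac{|\phi(I)|D(I)^2}{|I|^3}\Big).$$
Over lengths in $(s,2s]$, the remainders total $O(V(\omega))$ if $s\le r$, and $O(V(\omega)q^{\beta+a-1})$ if $s=qr>r$. By (A.2), the $\nu$-integrals of the second and third terms add up to $-\mathcal E(\phi,D)+O(V(\omega))$.

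It remains to bound the fluctuations of those two terms. Split $e(I)$ and $D(I)$ into the endpoint values of $e$ and $D-D_0$, and partition the range of that endpoint into cells of length $\omega$. By monotonicity of $H$, on each cell $\|e\|\le C\omega$ and $\|D-D_0\|\le C\psi(r\vee s)$. After subtracting a constant from $\phi$, we also have $\|\phi\|\le C(s\wedge r)$ on each resulting box.

For $s\le r$ there are $O(k)$ cells. By Cauchy–Schwarz and (A.7), the fluctuation is at most
$$C(\omega/s)\big(\sqrt{kV(s)\log r}+k\log r\big)\le CV(\omega).$$
For $s=qr>r$, the second term involves $O(k)$ cells with weight $\omega/s$, and the third involves $O(qk)$ cells with weight $r\omega q^\beta/s^2$. Together they give at most
$$CV(\omega)\big(q^{(a-1)/2}+q^{\beta-1+a/2}\big)\log(2q).$$
All exponents of $q$ above are negative. Summing over $s$ proves (A.6).

For $r\le R\le r^*$, let $\phi^R$ equal $\phi_B$ outside $(-R,R)$, equal $\phi_B(R)$ on $[-R/2,R]$, and be linear on $[-R,-R/2]$. Then
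$$\phi_B=(\phi_B-\phi^r)+\sum_{r\le R<r^*}(\phi^R-\phi^{2R})+\phi^{r^*}.$$
By Lemma 1, the piece at scale $R$ has Lipschitz constant at most $C_JR^{-2a}$. Apply (A.6) with $p=a$ to the first piece, and with $p=1$ to the others. Each of the latter contributes at most $C_J\psi(R)^2R^{-1}\log(R/\psi(R))$. Summing gives (A.5). □

**Lemma 4** *For large $n$ there is $D_0$ such that $|D(x)-D_0|\le CA_n+|x|^\beta$ on $\Omega$.*

*Proof.* Define $A$ and $D_0$ by
$$A+D_0=\sup(D(x)-|x|^\beta),\qquad A-D_0=\sup(-D(x)-|x|^\beta).$$
Put $\tilde D=D-D_0$ and $\psi(x)=A+|x|^\beta$, so that $|\tilde D|\le\psi$. Suppose that $A\ge K_1A_n$. We reach a contradiction by choosing large constants $J$, $K$, $K_1$, in that order.

*Step 1. Averages.* Take a scale $h\in[KA,2KA)$. By (E3), $h<r^*$ for large $n$. Reflecting both axes if necessary, assume $\langle\tilde D\rangle_{B_0}\le0$ for $B_0=[h,2h]$ or its mirror image.

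Use (A.5), and chain (E2) over scales. For $r\ge h$ and $B\in\mathcal B_J(r)$ this gives
$$\langle\tilde D\rangle_B\le C_J\{K^{-a/2}\psi(r)+A_n+r^{\beta-\epsilon}\},$$
which is an arbitrarily small multiple of $\psi(r)$. Chaining up to $r^*$ shows in the same way that $|\langle D\rangle_{B_0}|$ is an arbitrarily small multiple of $\psi(r^*)$. In particular $D_0\ge-\psi(r^*)/4$.

Pick $z$ with $\tilde D(z)\ge\psi(z)-1$, and set
$$M=\psi(z),\qquad\bar z=1+|z|,\qquad m=\bar z^{\,\beta-\epsilon/2},\qquad\mu_z=m\bar z^{\,a-1}.$$
The ratio $m/M$ is arbitrarily small. Let $r$ be the least scale not below $|z|\vee h$, capped at $r^*$. Then $\psi(r)\le CM$. Hence $\langle\tilde D\rangle_B\le M/2$ for all $B\in\mathcal B_J(r)$.

Since $|\tilde D|\le CM$ on such a $B$, we have $\tilde D\le3M/4$ on a fixed fraction of $B$. Cut $B$ into equal cells of length between $M/32$ and $M/16$. If a cell contains such a point, monotonicity of $H$ gives $\tilde D\le7M/8$ throughout the cell to its left. So a fixed fraction of the cells are *low*, meaning that $\tilde D\le7M/8$ on them. The fraction does not depend on $J$ or $K$.

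*Step 2. A perturbation.* Put
$$Y(x)=\min\{1,(H(x)-H(z)+m)_+/m\}\,1(x<z+m).$$
The function $Y$ is unimodal and equals $1$ on $[z,z+m)$. Since $\tilde D\le\psi$, it vanishes off $[z-8m,z+m]$. Where $Y>0$ we have $\tilde D\ge M-3m$.

Suppose first that $d(z)>r^*/2$. As $H-mY$ is nondecreasing, (A.2) gives

$$0\le\sum\frac{Y(I)}{H(I)}-\int Y(I)\,dQ.\tag{A.8}$$

For $s\ge m$, consider the intervals of length at most $2s$ with an endpoint in $[z-8m,z+m]$. Both their measure and their number are $O(\mu_zs^2(\bar z+s)^{a-1})$. For the number we use (E1) and $m\mu_z^2=\bar z^{\,3\epsilon/2}$. Since $Y(I)/H(I)\le1/m$, intervals of length at most $C_1m$ contribute at most $C\mu_z^2$ to (A.8).

A longer interval with $Y(I)\neq0$ has one endpoint $x$ with $Y(x)>0$ and one endpoint $x'$ with $Y(x')=0$. For it,

$$\frac{Y(I)}{H(I)}=\frac{Y(I)}{|I|}+\frac{Y(x)(\tilde D(x')-\tilde D(x))}{|I|H(I)}.\tag{A.9}$$

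By (E1), the total fluctuation of the first term is at most $C\mu_zm^{-1/2}\log^{3/2}(2\bar z)$. At length $s$ we have
$$\tilde D(x')-\tilde D(x)\le3m+Cs(\bar z+s)^{\beta-1},$$
and $H(I)\ge|I|/2$ whenever this difference is positive. So the positive parts of the second term total at most
$$C\mu_z\sum_{s\ge m}\{m+s(\bar z+s)^{\beta-1}\}(\bar z+s)^{a-1}.$$
Each of these three contributions is at most $C\mu_z\bar z^{\,\beta+a-1}$, with $C$ independent of $J$ and $K$.

*Step 3. Negative terms.* Let $B\in\mathcal B_J(r)$ be at distance of order $|B|$ from $z$. The intervals joining $[z,z+m)$ to one cell of $B$ have measure at least $c2^{-J}r^{(1+2a)/3}$. By (E1), at least $c\mu_z|B|\mu(B)$ observed intervals therefore join $[z,z+m)$ to low cells of $B$. For each of them the second term of (A.9) is at most $-cM/|B|^2$. Thus $B$ contributes at most $-c\mu_zMr^{a-1}$ to (A.8).

If $|z|<h/2$, take $B=[h,2h]$. Then $Mr^{a-1}\ge A(2KA)^{a-1}$ is large, while $\bar z^{\,\beta+a-1}\le1$. This contradicts (A.8).

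If $|z|\ge h/2$, then for each even $j\in[4,J]$ take $B$ of length $2^{-j}r$ between $0$ and $z$, at distance between $|B|$ and $2|B|$ from $z$. These intervals are disjoint, and $Mr^{a-1}\ge c\bar z^{\,\beta+a-1}$. For large $J$ this again contradicts (A.8).

*Step 4. The boundary.* Suppose now that $d=d(z)\le r^*/2$. Then $|z|\ge r^*$ and $D_0\ge-M/4$, so $D\ge M/2$ wherever $Y>0$. In particular $Y(b_i)=0$, and (A.8) holds.

Only the intervals ending at the nearer boundary point need a new argument. For them $Y(I)/H(I)\le Y(I)k(|I|)$, where
$$k(s)=\frac1{s+M/2}\ \text{ at }b_0,\qquad k(s)=\frac1s+\frac M{2s^2}\ \text{ at }b_1.$$
At $b_1$ we also have $|I|\ge M/2$. Over these intervals,
$$\int Y(I)k(|I|)\,d\nu\le\int Y(I)\,dQ-cN^a\mu_zM/(d+M).$$
The fluctuation is at most $C(d+M)^{-1}(N^{1+a}\mu_z\log N)^{1/2}$. Its ratio to the negative term is $O(N^{1-a-3\beta/2+\epsilon/4}\sqrt{\log N})=o(1)$. So these intervals make a nonpositive contribution to (A.8), and Steps 2 and 3 apply to the rest. □

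**Proof of Theorem 1.** Put $\phi=\phi_{[1,2]}$ and $\mathcal R_n=\mathcal E(\phi,\phi)=\langle\phi\rangle_{[1,2]}$. Let the scale $h$ be a large multiple of $A_n$. Lemma 4, Lemma 3 and (E2), in turn, give

$$D(0)=\langle D\rangle_{[h,2h]}+O_P(A_n)=W(\phi_{[h,2h]})+O_P(A_n)=W(\phi)+O_P(A_n).\tag{A.10}$$

Note that $A_n/N\le C(n^{-\gamma/(\gamma+2)}+n^{-2/3+3\epsilon})$. For small $\epsilon$ we have $A_n=1$ when $\gamma\le2$.

(i). In the original scale $W(\phi)/N=n^{-1}\sum\ell_N(I_i)$, where $\ell_N$ is the score of an element of $\mathcal T$. By Lemma 1, it is characterized as follows: its inner product with the score of any $\varphi\in\mathcal T$ is the tent-weighted average of $\varphi$ over $\{1/N\le F-F(t)\le2/N\}$.

The variance bound in the proof of Lemma 2 gives $E(\ell_N-\ell_{N/2})^2\le CN^{2a-1}$. Since $a<1/2$, $\ell_N$ converges in $L_2$ to some $\tilde\ell$, and $E(\ell_N-\tilde\ell)^2\le CN^{2a-1}$. The limit lies in the closure of the scores and satisfies
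$$E\{\tilde\ell(I_1)\varphi(I_1)/F(I_1)\}=\varphi(t),\qquad\varphi\in\mathcal T.$$
So $\tilde\ell$ is the efficient influence function, and $E\tilde\ell^2=\sigma^2\in(0,\infty)$. Also $n^{-1}\sum(\ell_N-\tilde\ell)(I_i)=O_P(1/N)$. Thus (A.10) gives the expansion in Theorem 3(i), and the central limit theorem gives (i).

(ii). Here $a=1/2$. We show that $\mathcal R_n\sim(\log N)/\kappa_0$ for a constant $\kappa_0$.

Write $|x|=e^u$ and $|y|=e^{u+l}$, with $l>0$. The measure $\mu_\infty(dx)\mu_\infty(dy)/|x-y|$ becomes $du\,dl/(8\sinh(l/2))$ for each of the two pairs of equal signs, and $du\,dl/(8\cosh(l/2))$ for each of the two pairs of opposite signs. Put
$$\kappa_0=\frac14\int_0^\infty\Big(\frac{l^2}{\sinh(l/2)}+\frac{l^2}{\cosh(l/2)}\Big)dl=7\zeta(3)+\frac{\pi^3}4.$$
Given $\eta>0$, choose $\delta$ so that $dQ/dQ_\infty\in[1-\eta,1+\eta]$ on subintervals of $[-\delta N,\delta N]$.

For the lower bound, take $\phi_0(x)=\log_+(\delta N/(|x|\vee2))$. Subintervals of $[-\delta N,\delta N]$ contribute at most $(1+\eta)\kappa_0\log N$ to $\mathcal E(\phi_0,\phi_0)$, and all other intervals contribute $O(1)$. Since $\mathcal E(\phi,\phi_0)=\log N+O(1)$, Cauchy–Schwarz gives
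$$\mathcal R_n\ge\frac{(1+o(1))\log N}{(1+\eta)\kappa_0}.$$

For the upper bound, fix $l_0$ and put $L=\log(\delta N)-l_0$. By Lemma 1, $\phi=\mathcal R_n+O(1)$ on bounded sets, and $\phi(x)=O(1)$ for $|x|\ge e^L$. For $l\le l_0$, integrate $\phi(x)-\phi(y)$ over $0\le u\le L$, and add the results for the two equal-sign pairs, or for the two opposite-sign pairs. Either sum telescopes to $2l(\mathcal R_n+O(1))$. By Cauchy–Schwarz, the corresponding integrals of squares add up to at least $2l^2(\mathcal R_n+O(1))^2/L$.

Integrating over $l\le l_0$, with $l_0$ large, gives $\mathcal R_n\ge(1-2\eta)\kappa_0(\mathcal R_n+O(1))^2/L$. As $\eta$ is arbitrary, $\mathcal R_n\sim(\log N)/\kappa_0$.

The variable $W(\phi)$ is a sum of $n$ independent, centered, uniformly bounded terms with total variance $\mathcal R_n\to\infty$. So $W(\phi)/\sqrt{\mathcal R_n}$ is asymptotically standard normal. Since $N^2=ng_0/\lambda$, we have $\mathcal R_n/N^2\sim\lambda\log n/(2\kappa_0ng_0)$, and (A.10) proves (ii).

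(iii). Here $a>1/2$. Chaining (E2) down from $r^*$ gives $|W(\phi_B)|\le C_Jr^{1/2-a+\epsilon}$ for $B\in\mathcal B_J(r)$. For small $\epsilon$ we have $2\beta<1$ and $\beta(1+a)<a$. So Lemmas 3 and 4 show that, on the event of Lemma 2,

$$|D(x)|\le C+|x|^\beta,\qquad|\langle D\rangle_B|\le C_Jr^{-c}\quad(B\in\mathcal B_J(r)).\tag{A.11}$$

Indeed, (A.5) gives the second bound for $r\ge C$, and this bounds $D_0$. The rate follows. Convergence in law is established in Step 4 of the next proof. □

**Proof of Theorem 2.** In Steps 1–3 we write $\Pi,Q,\mu$ for the limit objects, and $\nu=|I|Q$. The proof of Lemma 2 shows that (E1) holds for $\Pi$ almost surely, with a random constant.

*Step 1. An energy inequality.* Let $H_1,H_2$ satisfy (L1) and (L2), with a common exponent that we again call $\beta$. Put $Z=H_1-H_2$, and let $Y$ be either $Z$ or $Z_+$. Take a rational $\epsilon>0$ with $\beta+2\epsilon<1-a$, and set
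$$\vartheta=2a-1+\epsilon,\qquad m(r)^2=r^{-a}\int_{-r}^rY^2d\mu+r^{-\vartheta},\qquad m^*(r)=\sum_{R\ge r}(r/R)^{1-a}m(R).$$

Cut a subinterval of $[-2R,2R]$ into $k(R)=\lceil R^{1+a-\epsilon}\rceil$ cells of equal $\mu$-mass. The oscillations of $Y$ on the cells are $O(R^\beta)$ and sum to $O(R)$. Their mean square is therefore $O(R^{1+\beta}/k(R))=o(R^{-\vartheta})$. Applying (E1) cell by cell, we get for $r\le R$

$$\sum Y(x)^2\le Cr^aR^{1+a}m(r)^2,\qquad\sum Y(x')^2\le Cr^aR^{1+a}m(R)^2.\tag{A.12}$$

Both sums run over the intervals of $\Pi$ with one endpoint $|x|\le r$ and the other $|x'|\le R$.

Let $\theta:\mathbb R\to[0,1]$ be $1$-Lipschitz, equal to $1$ on $[-3,3]$ and to $0$ off $[-4,4]$. Let $\chi'=\theta(\cdot/r)^2$. Put $\Delta=\chi(H_1)-\chi(H_2)$, or the positive part of this function if $Y=Z_+$. Both $H_1-\Delta$ and $H_2+\Delta$ are nondecreasing. Adding the two inequalities (L2) gives
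$$\limsup_{R\to\infty}\sum_{I\subset[-R,R]}\Lambda_I\le0,\qquad\Lambda_I=\frac{\Delta(I)Z(I)}{H_1(I)H_2(I)}.$$
For large $r$ we have three lower bounds.

(a) If $I\subset[-2r,2r]$, then $\Delta(I)=Y(I)$ and $\Lambda_I\ge Y(I)^2/(H_1(I)H_2(I))$.

(b) For every $I$, $\Lambda_I\ge-r^{-2}(Y(u)^2+Y(v)^2)$. To see this for $Y=Z$, let $\eta_i$ be the average of $\chi'$ over $[H_i(u),H_i(v)]$, and put $q=H_1(I)/H_2(I)$. Then
$$\Lambda_I=\eta_1q+\eta_2/q-\eta_1-\eta_2\ge-(\sqrt{\eta_1}-\sqrt{\eta_2})^2,$$
and Minkowski's inequality gives the claim. For $Y=Z_+$ the same argument applies if $Z>0$ at both endpoints, and otherwise $\Lambda_I\ge0$.

(c) The function $\Delta$ vanishes off $[-8r,8r]$. If $I$ has endpoints $|x|\le8r$ and $|x'|>16r$, then $\Lambda_I\ge-C|Y(x)Y(x')|/|x'|^2$.

Summing these bounds with (A.12) and Cauchy–Schwarz gives

$$E(r):=\sum_{I\subset[-2r,2r]}\frac{Y(I)^2}{H_1(I)H_2(I)}\le Cr^{2a-1}m^*(r)^2.\tag{A.13}$$

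*Step 2. Uniqueness.* Fix $J$. For $1\le j\le J$, partition $[-r,r]$ into dyadic intervals $B$ of length $2^{-j}r$. Let $B^+\in\mathcal B_J(r)$ be $B$ translated by $2|B|$ away from $0$. Intervals joining $B$ to $B^+$ have length in $[|B|,3|B|]$, so each is used for at most two values of $j$.

Thin these intervals to intensity $|B|\mu\otimes\mu$, and cut each of $B,B^+$ into $k=k(r)$ cells of equal mass. Almost surely, for large $r$, the number of retained intervals is $n'\asymp|B|\mu(B)\mu(B^+)\ge c_Jr^{1+2a}$. Given $n'$, they form independent uniform edges of the complete bipartite graph on the cells. The Laplacian matrix of one edge has norm $2$. On the orthogonal complement of the constants, its mean has least eigenvalue $1/k$.

We use the matrix Chernoff bound (Tropp, 2012, Theorem 1.1). Consider a sum of independent positive semidefinite $d\times d$ matrices of norm at most $L$, and let $\lambda_0$ be the least eigenvalue of its mean. Then the least eigenvalue of the sum is below $\lambda_0/2$ with probability at most $de^{-\lambda_0/(8L)}$.

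Here this probability is at most $2ke^{-n'/(16k)}$, which is summable in $r$. Apply the eigenvalue bound to the cell means of $Y$. Control the discretization errors as in (A.12), and use Jensen's inequality on $B^+$. Almost surely, for large $r$,
$$\sum_{I\text{ joins }B,B^+}Y(I)^2\ge c|B|\mu(B^+)\int_B(Y-\langle Y\rangle_{B^+})^2d\mu-o(r^{1+2a-\vartheta}),$$
with $c$ independent of $J$.

For these intervals $H_1(I)H_2(I)\le C|B|^2$, and $\mu(B^+)/|B|\ge cr^{a-1}$. Sum over $B$ and $j$, and compare with (A.13). For large $r$ we obtain

$$m(r)\le CJ^{-1/2}m^*(r)+Cr^{-\vartheta/2}+C\max_{B\in\mathcal B_J(r)}|\langle Y\rangle_B|.\tag{A.14}$$

We iterate this as follows. Suppose $m\le\eta m^*+e$ at all large scales, with $e$ nonincreasing and $\eta\sum_{i\ge0}2^{i(\beta+a-1)}\le1/2$. The map $m\mapsto\eta m^*$ at least halves both $r^\beta$ and $e$. Since $m(r)=O(r^\beta)$, iteration gives $m\le2e$.

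Now let $H_1,H_2$ be limit maximizers. For $Y=Z$, (A.14) and (L3) give $r^{-a}\int_{-r}^rZ^2d\mu\to0$.

Next apply (A.14) to $H_1$ and $H_2+\delta$, with $Y=(Z-\delta)_+$ and $\delta>0$. By what was just shown, $r^{-a}\mu(\{Y>0\}\cap[-2r,2r])\to0$. So by Cauchy–Schwarz the last term of (A.14) is $o(m^*(r))$. Hence $m(r)=O(r^{-\vartheta/2})$, and (A.13) gives $E(r)=O(r^{-\epsilon})$. As $E$ is nondecreasing, $Y(I)=0$ for every $I\in\Pi$.

Suppose $Y\ge c>0$ on an open interval. Then $Y\ge c$ at the other endpoint of every interval of $\Pi$ with an endpoint there. At least a constant times $R^{1+a}$ of these endpoints lie in $[-R,R]$, which contradicts (A.12). Letting $\delta\downarrow0$ and exchanging the two functions, we get $H_1=H_2$ at continuity points.

*Step 3. No jump at zero.* For $x=2^{-k}$, put $p=\mu(0,x]$ and $\iota=1_{(0,x]}$. Define
$$\mathcal W(x)=\int_{|I|>1}\frac{\iota(I)}{|I|}\,d(\Pi-\nu),$$
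the almost sure limit of the $L_2$-bounded martingale obtained by restricting to $I\subset[-R,R]$.

For $y\le1$, the jumps of $\mathcal W(x)$ of either sign and size above $y$ have intensity $O(py^{-1-a})$, and this intensity is asymptotic to $\frac a{1+a}py^{-1-a}$ as $y\to0$. So $p^{-1/(1+a)}\mathcal W(x)$ converges to a symmetric stable law of index $1+a$. Hence $\mathcal W(x)<-p^{1/(1+a)}$ for infinitely many $k$ with positive probability. The increments of $\mathcal W$ on $(0,1]$ are independent, so by Kolmogorov's zero-one law this probability is $1$.

On the other hand, $\sum_{|I|>1}|\iota(I)||I|^{\beta-2}$ has mean $O(p)$ for every $\beta<1-a$. By the Borel–Cantelli lemma it is almost surely $o(p^{1/(1+a)})$.

Suppose $H$ jumps at $0$. Apply (L2) to the perturbation that moves this jump to $x$. For any fixed bound on the length, no interval of $\Pi$ within that bound has an endpoint in $(0,x]$ once $x$ is small. So $|1/H(I)-1/|I||\le C|I|^{\beta-2}$ whenever $\iota(I)\neq0$, and (L2) gives $\mathcal W(x)\ge-o(p^{1/(1+a)})$. This is a contradiction.

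*Step 4. Existence and convergence.* Take any model satisfying (C1)–(C3), and write $\Pi_n,H_n$ for its rescaled objects. On bounded sets the intensity of the binomial process $\Pi_n$ converges in $L_1$, so its law converges in total variation to that of $\Pi_\infty$. We can therefore couple all samples with one copy of $\Pi_\infty$ so that, for some $R_n\to\infty$, the two processes agree inside $[-R_n,R_n]$ with probability tending to $1$. Let $\mathcal G_n$ be the intersection of this event with that of Lemma 2.

Fix an outcome and an infinite sequence of $n$ for which it lies in $\mathcal G_n$. By (A.11) and Helly's theorem, a subsequence of $H_n$ converges everywhere to a function $H$ satisfying (L1) and (L3).

To verify (L2), let $H+\Delta$ be nondecreasing, with $\Delta=0$ off $(-S,S)$. Define $H_n+\Delta_n$ on $[-S,S]$ by truncating $H+\Delta$ to $[H_n(-S),H_n(S)]$, and put $\Delta_n=0$ elsewhere. Then $\Delta_n\to\Delta$ pointwise, with uniformly bounded variation.

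In (A.2), intervals whose outer endpoint is at a large scale $s$ have fluctuation $O(s^{(a-1)/2}\log s)$. Replacing $H_n(I)$ by $|I|$ for them costs $O(s^{\beta+a-1})$. Thus, uniformly in large $n$,
$$\sum_{I\in\Pi_n,\,I\subset[-R,R]}\frac{\Delta_n(I)}{H_n(I)}-\int_{I\subset[-R,R]}\Delta_n(I)\,dQ\le CR^{-c}.$$
The sum eventually runs over a fixed finite set, and each term is at least $-1$. Choosing $\Delta$ with $(H+\Delta)(I)>0$ shows that $H(I)>0$. Letting first $n$ and then $R$ tend to infinity gives (L2).

Infinitely many $\mathcal G_n$ occur with probability at least $1-\delta$, and $\delta$ is arbitrary. So a limit maximizer exists almost surely. By Steps 2 and 3, $1_{\mathcal G_n}|H_n(0)-H(0)|\to0$ almost surely. Thus $H(0)$ is measurable and $H_n(0)\to H(0)$ in probability. This completes the proof of Theorem 1(iii).

*Step 5. The law of $\xi_\gamma$.* Symmetry follows from uniqueness and the reflection $H\mapsto-H(-\cdot)$.

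For nondegeneracy, let $\Delta(x)=(K-|x|/2)_+$ and define

$$F_n=F+N^{-1}\Delta\big(N(F-F(t))\big).\tag{A.15}$$

The density of $F_n$ lies between $f/2$ and $3f/2$. The chi-square divergence for one observation is $\mathcal E(\Delta,\Delta)/n\le CK^{1+2a}/n$, so the samples from $F_n$ are contiguous to those from $F$.

If $\xi_\gamma=0$ almost surely, contiguity gives $N(\hat F_n(t)-F_n(t))\to-K$ in probability under $F_n$. But $F_n$ satisfies (C1) with bounds independent of $K$ and $n$, and (E3) holds under $F_n$ by contiguity. So for large $n$, (A.11) bounds the same quantity by a constant independent of $K$, with probability at least $1/2$. This is impossible for large $K$. □

**Proof of Theorem 3.** (i). The influence function and the expansion were obtained in the proof of Theorem 1(i). An estimator that is asymptotically linear in the efficient influence function is regular and efficient (van der Vaart, 1998, Lemma 25.23).

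(ii). Use (A.15). For $\gamma<2$ take the function $\Delta$ above, with $K=1$. For $\gamma\ge2$ take $\Delta=\phi/\sqrt{\mathcal R_n}$, with $\phi$ and $\mathcal R_n\to\infty$ as in the proof of Theorem 1. Then $\|\Delta'\|_\infty\to0$, $\mathcal E(\Delta,\Delta)=1$ and $\Delta(0)\sim\sqrt{\mathcal R_n}\asymp N/r_n$.

In each case the samples from $F_n$ are contiguous to those from $F$, while $r_n|F_n(t)-F(t)|$ stays away from zero. An estimator within $o_P(1/r_n)$ of $F(t)$ under $F$ has the same property under $F_n$. It therefore cannot be within $o_P(1/r_n)$ of $F_n(t)$. □

**Proof of Theorem 4.** Let $(x_i,\delta_i)$, $i\le2n$, be the pooled inspection times and status indicators. Put $b_n=n^{-1/(2\gamma+1)}$ and $\bar g=g_1(t)+g_2(t)$. For fixed $y$, let
$$M_n(h)=\frac1{nb_n^{\gamma+1}}\sum_{i=1}^{2n}\big(\delta_i-F(t)-yb_n^\gamma\big)\{1(x_i\le t+b_nh)-1(x_i\le t)\}.$$
By the switch relation for greatest convex minorants, the event $\tilde F_n(t)\le F(t)+yb_n^\gamma$ is the event that the minimizer of $M_n$ is nonnegative, up to a negligible shift of one spacing.

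Both inspections of a subject fall in a window of length $O(b_n)$ with probability $O(b_n^2)$, so the cross covariances vanish in the limit. The central limit theorem for changing VC classes (van der Vaart & Wellner, 1996, Theorem 2.11.22) gives, uniformly on compact sets,
$$M_n(h)\xrightarrow{D}\sqrt{F(t)(1-F(t))\bar g}\;\mathbb B(h)+\bar g\Big(\frac{\lambda|h|^{\gamma+1}}{\gamma+1}-yh\Big).$$

For $t+b_nh\in[0,T]$ we have $EM_n(h)\ge c|h|^{\gamma+1}-C|h|$. The VC maximal inequality gives $E\sup_{|h|\le K}|M_n-EM_n|\le C\sqrt K$. Summing over dyadic $K$ shows that the minimizers are tight. The limit process has a unique minimizer (Kim & Pollard, 1990, Lemma 2.6), and this is almost surely nonzero by the law of the iterated logarithm. The argmin continuous mapping theorem and Brownian scaling give the stated limit. □
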